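\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ED}{\mathcal{ED}}
\newcommand{\IM}{\mathcal{IM}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\dl}{\mathrm{L}}
\newcommand{\fl}{\mathrm{FL}}
\newcommand{\logcfl}{\mathrm{LOGCFL}}
\newcommand{\slogcfl}{\#\mathrm{LOGCFL}}
\newcommand{\acsp}{\#\mathrm{ACSP}}
\newcommand{\VF}{\mathrm{VF}}
\newcommand{\VP}{\mathrm{VP}}
\newcommand{\VV}{\mathrm{V}}
\newcommand{\tab}{\mathrm{tab}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\XOR}{\mathit{XOR}}
\newcommand{\EQ}{\mathit{EQ}}
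\newcommand{\OR}{\mathit{OR}}
\newcommand{\ONE}{\mathit{ONE}}
\newcommand{\CHAIN}{\mathit{CHAIN}}

\begin{document}

\begin{center}
{\Large\bf Complexity Classification of Counting Acyclic Boolean Constraint Satisfaction Problems over Minor-Closed Constraint Sets}
\medskip

Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider weighted Boolean counting constraint satisfaction problems on acyclic hypergraphs (\#ACSPs), where unary constraints are free and each constraint is given by the list of its nonzero values. Yamakami stated that, if XOR is also free, the problem is $\slogcfl$-hard for every constraint set not contained in $\ED$, the class of products of unary functions, equalities, and disequalities. That statement would imply $\dl=\logcfl$. We replace it with a classification that also involves the sizes of the supports of the constraints.

For weights in a number field, the problem is in $\fl$ if the constraint set lies in $\ED$ or has supports of bounded size. Every other minor-closed set (one closed under unary weighting and summing out variables) gives a $\slogcfl$-hard problem, even without XOR, subject to a printability condition on its nowhere-zero members. For arbitrary complex weights, and without that condition, minor-closed sets obey an algebraic trichotomy: their partition polynomials have depth-three formulas, or generate exactly $\VF$ under polynomial-size sums, or form exactly $\VP$. For constraints given by full tables and sets outside $\ED$, exponential growth of the supports can replace the closure assumption.

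\medskip
\noindent{\bf Key words:} \#ACSP, acyclic hypergraph, \#LOGCFL, arithmetic circuit, unavoidable minor, rooted constructibility
\end{abstract}

\section{Background and an Overview of Contributions}

This section recalls earlier work on acyclic counting problems and then states our results.

\subsection{Counting Acyclic Constraint Satisfaction Problems or \#ACSPs}\label{sec:history}

Schaefer \cite{Sch78} classified Boolean constraint satisfaction problems (CSPs) by the set $\FF$ of permitted constraints. The counting analogue is due to Creignou and Hermann \cite{CH96}, and the complex-weighted one to Cai, Lu, and Xia \cite{CLX14}. These theorems locate the border of polynomial time.

A second line of work restricts the shape of an instance and leaves the constraints arbitrary. Gottlob, Leone, and Scarcello \cite{GLS01} proved that acyclic CSPs are $\logcfl$-complete, and Allender et al.\ \cite{ACL14} proved the same for satisfiability at logarithmic treewidth. Koiran and Meer \cite{KM08} and Mengel \cite{Men11} described arithmetic circuit classes by structurally restricted CSPs. Durand and Mengel \cite{DM14} treated weighted acyclic queries of unbounded arity.

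Yamakami \cite{Yam24} joined the two lines by asking for the complexity of $\acsp(\FF,\UU)$. This is the weighted counting problem on acyclic instances with constraints from $\FF$ and from the set $\UU$ of all unary functions. Let $\ED$ consist of all products of unary functions, binary equalities, and $\XOR$. Theorem 1.1 of \cite{Yam24} states that $\acsp(\FF,\UU,\XOR)$ is solvable in logarithmic space if $\FF\subseteq\ED$ and is $\slogcfl$-hard otherwise. Theorem 1.2 there drops $\XOR$. It leaves a class $\IM$, built from implications and unary functions, with the weaker lower bound of counting acyclic 2SAT.

The hardness assertion cannot hold as stated unless $\dl=\logcfl$. For finite $\FF$, acyclic instances have bounded treewidth, and counting is then a logarithmic-space task; see Elberfeld, Jakoby, and Tantau \cite{EJT10}, or Proposition \ref{prop:upper} below. This applies to the set $\{\OR_2,\XOR,[1,-1]\}$, which is declared hard in \cite[Proposition 4.2]{Yam24} by a gate-by-gate translation of circuits. If gates may be shared, such a translation need not be acyclic. If they may not, the circuits are formulas. The question of which constraint sets really make acyclic counting hard therefore remains, and it is a question about infinite sets.

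\subsection{Main Contributions}

The \emph{support} of $f:\{0,1\}^k\to\KK$ is $\supp(f)=\{a\mid f(a)\ne0\}$. A set $\FF$ has \emph{bounded support} if $|\supp(f)|$ is bounded over $f\in\FF$; its arities may still be unbounded. A \emph{minor} of $f$ is a function obtained by multiplying by unary functions, summing out variables, and permuting variables. Thus minors arise from pinning, projection, and normalization together with the free unary weights. A set is \emph{minor-closed} if it contains all minors of its members.

A reduction has to write down the constraints that it uses. We call $\FF$ \emph{effective} if either it fails to contain nowhere-zero functions of every arity, or some machine prints a nowhere-zero member of each arity $d$ in space $O(d)$.

\begin{theorem}\label{thm:main}
Let $\FF$ be a set of Boolean constraint functions with values in a number field.
\begin{enumerate}
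\item If $\FF\subseteq\ED$ or $\FF$ has bounded support, then $\acsp(\FF,\UU,\XOR)$ is in $\fl$.
\item Otherwise, if $\FF$ is minor-closed and effective, then $\acsp(\FF,\UU)$ is $\slogcfl$-hard under logspace reductions. Moreover, the acyclic counting problem with arbitrary Boolean constraints over the same field is logspace reducible to it.
\end{enumerate}
\end{theorem}

In this classification $\XOR$ plays no role and $\IM$ is not a separate case. For instance, the implication alone gives a problem in $\fl$, while the chains $x_1\ge\dots\ge x_k$ of all lengths give a $\slogcfl$-hard one. Both sets lie in $\IM$. Corollary \ref{cor:closure} gives a form of the dichotomy with no side condition, for the gadget closure of an arbitrary set.

The second theorem allows all complex weights, needs no effectiveness, and separates the two easy cases. If unary weights may be indeterminates, an instance defines a \emph{partition polynomial}. Let $\VV(\FF)$ be the class of families of partition polynomials of polynomial-size acyclic instances over $\FF\cup\UU$. Define $\Sigma\VV(\FF)$ likewise, using sums of partition polynomials of instances of polynomial total size.

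\begin{theorem}\label{thm:alg}
Let $\FF$ be a set of Boolean constraint functions over any subfield of $\mathbb{C}$.
\begin{enumerate}
\item If $\FF\subseteq\ED$, then every family in $\VV(\FF)$ has polynomial-size formulas of depth three.
\item If $\FF\not\subseteq\ED$ and $\FF$ has bounded support, then $\Sigma\VV(\FF)=\VF$.
\item If $\FF\not\subseteq\ED$ and $\FF$ is minor-closed with unbounded support, then $\VV(\FF)=\VP$.
\end{enumerate}
\end{theorem}

The third theorem concerns constraints given by full tables, indicated by the superscript $\tab$. It assumes no closure. Let $s_\FF(k)$ be the largest support size of a member of $\FF\cup\UU$ of arity at most $k$.

\begin{theorem}\label{thm:tab}
Let $\FF$ be a set of Boolean constraint functions over a subfield of $\mathbb{C}$. For the statements about machines, assume that this is a number field.
\begin{enumerate}
\item If $s_\FF(k)=2^{o(k)}$, then $\acsp^{\tab}(\FF,\UU,\XOR)$ is solvable in space $o(\log^2n)$.
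\item If $\FF\not\subseteq\ED$ and $s_\FF(k)\ge2^{\epsilon k}$ for some $\epsilon>0$ and all large $k$, then $\VV^{\tab}(\FF)=\VP$. If members witnessing this inequality can be printed in space $O(k)$, then $\acsp^{\tab}(\FF,\UU)$ is $\slogcfl$-hard.
\end{enumerate}
\end{theorem}

The upper bounds use standard methods. What is new is the location of the border and the hardness of all minor-closed sets beyond it. Hardness rests on two steps. First, every function with a large support has a large minor whose support is exactly a cube, a star, a co-star, or a chain. Second, each of these shapes lets acyclic instances apply arbitrary matrices at polynomial cost; the cube needs the help of one function outside $\ED$.

\subsection{Treatment of Weights and Constraints}

Throughout, $\KK$ is a subfield of $\mathbb{C}$. In statements about polynomials, a weight counts as one symbol. In statements about machines, $\KK$ is a fixed number field, such as $\mathbb{Q}(\sqrt{-1})$. Its elements are written as integer vectors in a fixed basis with a common denominator, not necessarily in lowest terms. Outputs are compared as numbers.

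For unbounded arity, the representation of constraints matters \cite{CG10}. By default a constraint lists the pairs $(a,f(a))$ with $a\in\supp(f)$, as relations are listed in \cite{GLS01,DM14}. In the table representation it lists all $2^k$ values.

\section{Preparation: Notions and Known Facts}

We fix notation and collect the published results that the proofs use.

\subsection{Vectors and Hypergraphs}

We write $[n]=\{1,\dots,n\}$, $\bar b=1-b$ for a bit $b$, and $u\circ v$ for the entrywise product of vectors. Logarithms have base $2$.

A \emph{join tree} of a hypergraph is a tree on its hyperedges in which the hyperedges containing any given vertex form a subtree. A hypergraph is \emph{acyclic} if it has a join tree. This agrees with the definition in \cite{Yam24} by \cite{BFMY83}.

\begin{fact}[\cite{GLS01,Rei08}]\label{fact:join}
Undirected connectivity can be decided, and a join tree of an acyclic hypergraph can be computed, in logarithmic space.
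\end{fact}

\subsection{Circuits and Counting Classes}\label{sec:classes}

The class $\fl$ consists of the functions computable in logarithmic space. A \emph{logspace reduction} from $g$ to $g'$ is a map $h\in\fl$ with $g(x)=g'(h(x))$ for all $x$.

An arithmetic circuit is \emph{semi-unbounded} if its product gates have fan-in two; its sum gates may have any fan-in. The class $\slogcfl=\#\mathrm{SAC}^1$ consists of the functions computed from the input bits and their negations by logspace-uniform semi-unbounded circuits of polynomial size and logarithmic depth \cite{Vin91,NR95}. Every language in $\logcfl$ is the set of inputs on which such a function is nonzero \cite{Ven91}. Hence a $\slogcfl$-hard function in $\fl$ would give $\dl=\logcfl$.

The class $\VF$ consists of the families of polynomials with polynomial-size formulas. The class $\VP$ consists of those with polynomial degree and polynomial-size circuits. Every family in $\VP$ has semi-unbounded circuits of polynomial size and logarithmic depth \cite{VSBR83}.

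Iterated integer sums and products, integer division, and conversion from Chinese remainder representation to binary are in $\fl$ \cite{CDL01,HAB02}. We need the following standard consequence.

\begin{lemma}\label{lem:eval}
Over a fixed number field, a formula of fan-in two and depth $D$ whose leaves are numbers of at most $n$ bits can be evaluated in space $O(D+\log n)$.
\end{lemma}

\begin{proof}
By Ben-Or and Cleve \cite{BC92}, the value is an entry of a product of at most $4^D$ matrices of order three. Their entries are $0$, $1$, and leaf labels up to sign, and each factor is found by following one path of the formula. Replace field elements by their multiplication matrices over $\mathbb{Q}$ and clear denominators. We get a product of integer matrices of fixed order, whose entries have $2^{O(D)}n^{O(1)}$ bits. These entries are determined by their residues modulo primes of $O(D+\log n)$ bits. One scan of the factors computes each residue, and Chinese remaindering recovers the integers. The denominator is an iterated integer product.
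\end{proof}

In particular, iterated sums and products in a fixed number field are in $\fl$. So is inversion, by Cramer's rule in fixed dimension.

\section{\#ACSPs and Rooted Constructibility}

We define the counting problems, relate them to matrix computations on trees, and introduce gadgets that preserve acyclicity. We then study which gadgets a constraint must provide.

\subsection{Constraints and Counting Problems}

A unary function $u$ is written $[u(0),u(1)]$, and we put $\Delta_0=[1,0]$ and $\Delta_1=[0,1]$. We identify a relation with its indicator function. The relations $\EQ$ and $\XOR$ are $x=y$ and $x\ne y$. The relation $\ONE_k$ holds when exactly one of $k$ arguments is $1$, and $\overline{\ONE}_k$ when exactly one is $0$. The relation $\CHAIN_k$ is $x_1\ge\dots\ge x_k$.

An instance $I$ consists of Boolean variables and constraints $(f_i,\mathbf{x}_i)$, where $\mathbf{x}_i$ is a tuple of variables. It is acyclic if the hypergraph of the scopes $\mathbf{x}_i$ is acyclic. Its value is
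\[
\cnt(I)=\sum_{\sigma}\prod_i f_i(\sigma(\mathbf{x}_i)),
\]
where $\sigma$ ranges over all Boolean assignments. The problem $\acsp(\FF,\UU)$ asks for $\cnt(I)$, given an acyclic $I$ with all $f_i\in\FF\cup\UU$. By adding constraints $[1,1]$, we may assume that every variable occurs in a constraint.

\subsection{Tree Networks}

A \emph{tree network} $N$ of \emph{width} $w\ge2$ is a rooted tree with a vector $p_v$ of length $w$ at each node $v$ and a matrix $A_c\in\KK^{w\times w}$ on the edge from each non-root node $c$ to its parent. The entries of $p_v$ are constants or indeterminates. All vectors and matrices are written in full. We define
\[
\val(N)=\sum_{\tau}\ \prod_v p_v(\tau(v))\prod_{c}A_c\bigl(\tau(\mathrm{parent}(c)),\tau(c)\bigr),
\]
where $\tau$ gives each node a \emph{state} in $[w]$. Equivalently, $\val(N)$ is the sum of the entries of $m_{\mathrm{root}}$, where
\begin{equation}\label{eq:message}
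m_v=p_v\circ(A_{c_1}m_{c_1})\circ\dots\circ(A_{c_j}m_{c_j})
\end{equation}
and $c_1,\dots,c_j$ are the children of $v$.

\begin{lemma}\label{lem:tonet}
An acyclic instance whose supports have size at most $s\ge2$ can be converted in logarithmic space into a tree network of width $s$ with the same value. Consequently, $\VV^{\tab}(\FF)\subseteq\VV(\FF)\subseteq\VP$ for every $\FF$.
\end{lemma}

\begin{proof}
Take a join tree with one node per constraint. The states of a node are the listed tuples, and $p_v$ holds their weights. Unused states get weight $0$, as do tuples that give two values to a repeated variable. An edge matrix has entry $1$ if the two tuples agree on their common variables, and $0$ otherwise.

The constraints containing a variable form a subtree. Hence a choice of tuples that agrees along every edge comes from exactly one assignment, and the values coincide. Finally, \eqref{eq:message} is a circuit of polynomial size, and the degree is at most the number of nodes.
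\end{proof}

The next lemma is a matrix form of the unrolling of circuits used in \cite{GLS01,Men11}.

\begin{lemma}\label{lem:circuit}
A semi-unbounded circuit of size $n$ and depth $O(\log n)$ can be converted in logarithmic space into a polynomial-size tree network with the same value.
\end{lemma}

\begin{proof}
Index coordinates by the gates and one extra symbol $*$, and write $e_g$ for the unit vectors. Define the rows of two matrices by
\[
(B_g,C_g)=
\begin{cases}
(e_g,\ e_*) & \text{if $g$ is an input or $g=*$},\\
(e_{g_1}+\dots+e_{g_j},\ e_*) & \text{if } g=g_1+\dots+g_j,\\
(e_{g_1},\ e_{g_2}) & \text{if } g=g_1g_2.
\end{cases}
\]
Let $z_0$ have entry $1$ at $*$, the input labels at the inputs, and $0$ elsewhere. Put $z_{t+1}=(Bz_t)\circ(Cz_t)$. By induction, $z_t$ holds the value of every gate of depth at most $t$.

Take the complete binary tree whose depth $D\ge1$ bounds the depth of the circuit. Put $B$ on left edges and $C$ on right edges. Put $z_0$ at the leaves, the unit vector of the output gate at the root, and all-one vectors elsewhere. By \eqref{eq:message}, the value is the output entry of $z_D$.
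\end{proof}

\subsection{Rooted Constructibility}

The acyclic-T-constructibility of \cite{Yam24} asks only that a gadget be acyclic. This does not suffice for substitution. Replacing a constraint on $\{x,y\}$ by a path $x,z,y$ creates a cycle if another constraint also contains $x$ and $y$. We therefore keep all external variables of a gadget inside one constraint.

A \emph{rooted construction} over $\FF$ is an expression formed by three rules.
\begin{enumerate}
\item An \emph{atom} $f(\mathbf{x})$, with $f\in\FF\cup\UU$ and distinct variables $\mathbf{x}$, has the free variables $\mathbf{x}$.
\item If every free variable of $\psi$ is free in $\varphi$, we may form $\varphi\cdot\psi$. Its free variables are those of $\varphi$.
\item If $x$ is free in $\varphi$, we may form $\sum_{x\in\{0,1\}}\varphi$, which binds $x$.
\end{enumerate}
Let $\langle\FF\rangle$ be the set of functions so defined. It is an acyclic counterpart of the functional clones of \cite{BDG13}, and it is minor-closed. Replacing an atom by a rooted construction with the same free variables again gives a rooted construction. When we deal with polynomials, unary atoms may contain indeterminates.

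\begin{lemma}\label{lem:rooted}
A rooted construction without free variables can be converted in logarithmic space into an acyclic instance with one constraint per atom and the same value.
\end{lemma}

\begin{proof}
Name each variable after the summation sign that binds it, and list the atoms. Distributivity shows that the value is preserved.

By induction, the atoms of every subexpression have a join tree whose root contains all free variables. For $\varphi\cdot\psi$, attach the root for $\psi$ below the root for $\varphi$. A variable common to both parts is free in both, so it occurs in both roots. Summation leaves the tree unchanged.
\end{proof}

\subsection{Case of Binary Constraints}\label{sec:binary}

We view binary functions as $2\times2$ matrices. Call such a function \emph{mixing} if it is nonsingular and has at most one zero entry. The \emph{cross ratio} of a nowhere-zero matrix $b$ is $b_{00}b_{11}/(b_{01}b_{10})$.

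Multiplying by unary functions scales rows and columns. It turns a nowhere-zero matrix of cross ratio $\rho$ into $M_\rho(x,y)=\rho^{xy}$. It turns a matrix whose only zero is at $(a,b)$ into the \emph{clause} $N_{ab}$, which is $0$ at $(a,b)$ and $1$ elsewhere.

The proof of the next lemma uses the derivative test for factoring multilinear polynomials; compare \cite{SV10}.

\begin{lemma}\label{lem:mixing}
Every function $g\notin\ED$ has a mixing minor.
\end{lemma}

\begin{proof}
Assume that $g$ has no mixing minor. We prove $g\in\ED$ by induction on its arity $k$. We may assume $g\ne0$ and $k\ge2$.

Suppose that, on $\supp(g)$, some $x_i$ is constant, or is equal or complementary to another variable. Then $g$ is the product of the minor $\sum_{x_i}g$ with $\Delta_0$, $\Delta_1$, $\EQ$, or $\XOR$, and the induction hypothesis applies.

Otherwise, every projection of $\supp(g)$ to two coordinates has at least three elements. Let $P=\sum_a g(a)\,t_1^{a_1}\cdots t_k^{a_k}$. For $i\ne j$, write
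\[
P=b_{00}+b_{10}t_i+b_{01}t_j+b_{11}t_it_j,
\]
where the coefficients are polynomials in the other variables. At least three of them are nonzero. Every evaluation of the matrix $b$ is a minor of $g$. If $\det b$ were a nonzero polynomial, some evaluation would be mixing, because $\KK$ is infinite. Thus $\det b=0$.

Now write $P=A+t_iB$, where $B\ne0$. For each $j\ne i$, the derivative of $A/B$ with respect to $t_j$ is $-\det b/B^2=0$. So $A/B$ is a constant $c_i$, and $t_i+c_i$ divides $P$. This holds for every $i$, and $\deg P\le k$. Hence $P$ is a scalar multiple of $\prod_i(t_i+c_i)$, and $g$ is a product of unary functions.
\end{proof}

A nowhere-zero constraint can serve as a root below which other constraints are placed. Its weights are not under our control, and the next two lemmas compensate for them.

\begin{lemma}\label{lem:clauses}
If $h$ is mixing and $W$ is a nowhere-zero ternary function, then $\langle\{h,W\}\rangle$ contains all four clauses.
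\end{lemma}

\begin{proof}
We first construct $M_\rho$ for infinitely many $\rho$. Choose a bit $c$ such that $h(\cdot,c)$ has no zero, and put $\kappa(x)=h(x,\bar c)/h(x,c)$. Since $h$ is nonsingular, $\kappa(0)\ne\kappa(1)$. Fix a bit $e$ with $\kappa(e)\ne0$. Let $u_t(c)=1$ and $u_t(\bar c)=t$. For $\alpha,\beta\in\{0,1\}$, consider the rooted construction
\[
B_t(x,y)=\sum_z W(x,y,z)\,h(x,z)^\alpha\,h(y,z)^\beta\,u_t(z),
\]
where a factor with exponent $0$ is omitted. It equals $B_0(x,y)(1+t\,r(x,y))$, where $B_0$ is nowhere zero and
\[
r(x,y)=\frac{W(x,y,\bar c)}{W(x,y,c)}\,\kappa(x)^\alpha\kappa(y)^\beta .
\]
We have $r(e,e)\ne0$. The ratio $r(\bar e,e)/r(e,e)$ is a fixed nonzero number times $(\kappa(\bar e)/\kappa(e))^\alpha$. So we can choose $\alpha$ with $r(\bar e,e)\ne r(e,e)$. Independently, we choose $\beta$ with $r(e,\bar e)\ne r(e,e)$.

For all but finitely many $t$, the function $B_t$ is nowhere zero, and its cross ratio is a nonzero constant times
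\[
\frac{(1+t\,r(0,0))(1+t\,r(1,1))}{(1+t\,r(0,1))(1+t\,r(1,0))}.
\]
This rational function is $1$ at $t=0$ and is $0$ at $t=-1/r(e,e)$. It is therefore nonconstant and takes infinitely many values.

Among the resulting cross ratios, choose $\rho_1,\rho_2$ so that the four numbers
\[
q(x,y)=\rho_1^x\rho_2^y\,W(x,y,1)/W(x,y,0)
\]
are distinct. This is possible because the product of their differences is a nonzero polynomial in $\rho_1,\rho_2$. Then
\[
\sum_z W(x,y,z)\,M_{\rho_1}(x,z)\,M_{\rho_2}(y,z)\,t^z=W(x,y,0)\,(1+t\,q(x,y)).
\]
For $t=-1/q(a,b)$, this vanishes exactly at $(a,b)$. Unary scaling gives $N_{ab}$.
\end{proof}

\begin{lemma}\label{lem:cube}
Let $W$ be a nowhere-zero function of arity $d+1$. Every $T:\{0,1\}^d\to\KK$ has a rooted construction from $2^d$ copies of $W$ and $O(d2^d)$ clauses and unary functions. Over a number field, it is computable in logarithmic space from the tables of $T$ and $W$.
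\end{lemma}

\begin{proof}
For $a\in\{0,1\}^d$ and $\lambda_a\in\KK$, let
\[
G_a(\mathbf{x})=\sum_z W(\mathbf{x},z)\cdot[1,\lambda_a](z)\cdot\prod_{j=1}^d N_{1\bar a_j}(z,x_j).
\]
The term $z=1$ survives only for $\mathbf{x}=a$. Hence $G_a(\mathbf{x})=W(\mathbf{x},0)$ for $\mathbf{x}\ne a$, and
\[
\prod_a G_a(\mathbf{x})=W(\mathbf{x},0)^{2^d-1}\bigl(W(\mathbf{x},0)+\lambda_{\mathbf{x}}W(\mathbf{x},1)\bigr).
\]
This product is rooted, since all its factors have the same free variables. It equals $T$ when
\[
\lambda_a=\bigl(T(a)\,W(a,0)^{1-2^d}-W(a,0)\bigr)\big/\,W(a,1).
\]
Lemma \ref{lem:eval} computes these numbers in logarithmic space.
\end{proof}

\subsection{Case of Constraints with Large Support}

We use four relations of arity $m$. The \emph{cube} is $\{0,1\}^m$. The \emph{star} consists of the tuples with at most one $1$, and the \emph{co-star} of those with at most one $0$. The \emph{chain} is $\CHAIN_m$.

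Balogh and Bollob\'as \cite{BB05} proved that every large relation has a large projection that contains all singletons, all co-singletons, or a chain. Containment is not enough for counting, because the other tuples contribute to the sum. By also pinning coordinates, and admitting the cube as an outcome, we obtain equality.

\begin{lemma}\label{lem:ramsey}
For every $m\ge2$, every Boolean relation $R$ with sufficiently many tuples can be turned into the cube, star, co-star, or chain of arity $m$ by pinning, projecting, and permuting coordinates. The required number of tuples depends only on $m$.
\end{lemma}

\begin{proof}
View $R$ as a matrix whose rows are its tuples. Keep one copy of each nonconstant column. The remaining columns distinguish the rows, so there are at least $\log|R|$ of them. Color each set of $m$ columns by the projection of $R$ to it, read from left to right.

By Ramsey's theorem, if $|R|$ is large, there are $3m$ columns whose $m$-subsets all have the same color. Let $H$ be the first $2m$ of them. For $j\le m$, every $j$-subset of $H$ can be extended on the right to such an $m$-subset. So all $j$-subsets of $H$ have the same projection $P_j$. If $P_m$ is the cube, we are done. Otherwise, let $d$ be least with $P_d\ne\{0,1\}^d$. The columns are nonconstant, so $d\ge2$.

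For a word $c\in\{0,1\}^d\setminus P_d$ and $i\in[d-1]$, put
\[
Q(c,i)=\{ab\mid c_1\cdots c_{i-1}\,ab\,c_{i+2}\cdots c_d\in P_d\}.
\]
In $H$, select from left to right $i-1$ columns, then $m+1$ middle columns, then $d-i-1$ columns. Pin the outer columns to the corresponding letters of $c$ and project to the middle columns. Call the result $R'$.

Every pair of columns of $R'$ has projection $Q(c,i)$. Every column of $R'$ takes both values, since $P_{d-1}$ is a cube. Also $c_ic_{i+1}\notin Q(c,i)$. Three columns cannot be pairwise complementary, so $Q(c,i)\ne\{01,10\}$. Thus $Q(c,i)$ either equals $\{00,11\}$ or has three elements.

Suppose that it equals $\{00,11\}$ for all $c$ and $i$. If $d=2$, two columns of $H$ coincide, which is impossible. If $d\ge3$, every word $c\notin P_d$ is alternating, and $c_2c_1c_3\cdots c_d\notin P_d$ as well. The latter word is not alternating because $c_1=c_3$. This is again a contradiction. We may therefore choose $c$ and $i$ so that $Q=Q(c,i)$ has three elements.

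If $11\notin Q$, every row of $R'$ has at most one $1$. Every unit vector occurs, since no column is constant. Deleting one column gives exactly the star. If $00\notin Q$, we get the co-star in the same way.

If $01\notin Q$, all rows are nonincreasing. Every nonconstant nonincreasing row occurs, since $10\in Q$. The two constant rows occur, since the first and last columns are nonconstant. So $R'$ is a chain, and we delete one column. If $10\notin Q$, we reverse the columns first.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $f$ have arity $k$. If $R'$ is obtained from $\supp(f)$ by pinning, projecting, and permuting, then $f$ has a minor with support $R'$.
\end{lemma}

\begin{proof}
To pin a variable to $b$, multiply by $\Delta_b$ and sum it out. Let $f'(\mathbf{x},y_0,\dots,y_{\ell-1})$ be the result of all pinnings, where the $y_j$ are to be projected away. Consider
\[
\sum_{\mathbf{y}}f'(\mathbf{x},\mathbf{y})\prod_j t^{2^jy_j}.
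\]
For $\mathbf{x}\notin R'$ this is zero. For $\mathbf{x}\in R'$ it is a nonzero polynomial in $t$ of degree less than $2^\ell$. There are at most $2^{k-\ell}$ such polynomials, so some $t\in[2^k]$ is a root of none.
\end{proof}

\begin{corollary}\label{cor:unavoidable}
A minor-closed set with unbounded support contains all $\ONE_k$, or all $\overline{\ONE}_k$, or all $\CHAIN_k$, or nowhere-zero functions of every arity.
\end{corollary}

\begin{proof}
By Lemmas \ref{lem:ramsey} and \ref{lem:weights}, one of the four shapes is the support of a member for infinitely many arities. By pinning, this holds for all arities. Cubes give the last outcome.

Let $f$ be supported on a star. Divide it by $f(0)$ and put the weight $[1,f(0)/f(e_i)]$ on $x_i$. This gives the indicator of the star. Summing out one variable with weight $[1,-1]$ then gives $\ONE_k$. Co-stars are symmetric.

Let $f$ be supported on a chain, and write $c_i=1^i0^{k-i}$. Divide $f$ by $f(c_0)$ and put the weight $[1,f(c_{i-1})/f(c_i)]$ on $x_i$. This gives $\CHAIN_k$.
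\end{proof}

\section{Complexity of \#ACSP($\FF,\UU$)}

We prove two upper bounds and two simulations, and then derive the classifications from them.

\subsection{Supporting Results: Upper Bounds}

The first bound is the easy half of \cite[Theorem 1.1]{Yam24}. For infinite $\FF$ one must also recover the factorization of a constraint from its list.

\begin{proposition}\label{prop:ed}
Instances over $\ED$ have polynomial-size formulas of depth three. Over a number field, their values are computable in $\fl$.
\end{proposition}

\begin{proof}
Let $f\in\ED$ be nonzero and fix $a\in\supp(f)$. Group the nonconstant columns of $\supp(f)$ into \emph{blocks} of equal or complementary columns. The support is defined by pins, equalities, and disequalities. So it consists of all tuples obtained from $a$ by flipping a set $S$ of blocks.

On its support, $f$ is a product of unary weights. Hence its value at such a tuple is $f(a)\prod_{B\in S}\bigl(f(a^B)/f(a)\bigr)$, where $a^B$ is $a$ with block $B$ flipped. This factors $f$ into a scalar, pins, one unary weight per block, and $\EQ$ and $\XOR$ constraints within blocks. The factorization can be read from the list in logarithmic space.

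Factor every non-unary constraint in this way. Each connected component of the resulting graph has either no assignment or two assignments satisfying its $\EQ$ and $\XOR$ constraints. So $\cnt(I)$ is zero, or is a scalar times a product of sums of two products. The assignments are found by connectivity tests on the graph of pairs (variable, value). Fact \ref{fact:join} and Lemma \ref{lem:eval} complete the proof.
\end{proof}

\begin{proposition}\label{prop:upper}
An acyclic instance of size $n$ whose supports have size at most $s\ge2$ has a formula of fan-in two and depth $O(\log n\log s)$. Over a number field, its value is computable in space $O(\log n\log s)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:tonet}. Make the maximum degree at most three by replacing each node of higher degree with a path. The new edges carry identity matrices, and the new nodes carry all-one vectors.

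A \emph{piece} is a connected set $P$ of nodes with at most three edges leaving it. Given states $\tau$ for the outer ends of these edges, let $Z(P,\tau)$ be the sum, over states of the nodes in $P$, of the product of the weights of those nodes and of all edges that meet $P$. The whole tree is a piece, and its value is $\cnt(I)$.

Choose a node $v\in P$ as follows. If at most two edges leave $P$, take a centroid. The components of $P-v$ are then pieces with at most $|P|/2$ nodes. If three edges leave $P$, take the median of their inner ends. At most two edges then leave each component of $P-v$.

Conditioning on the state of $v$ expresses $Z(P,\tau)$ as a sum of $s$ products. Each product has at most four factors: an entry of $p_v$ and, for each edge at $v$, a matrix entry or the value of a component. The number of nodes halves at least once in any two consecutive steps. This gives the depth bound.

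A gate of this formula has an address of $O(\log n\log s)$ bits, which records the states and branches chosen. A piece is specified by its oriented leaving edges, and centroids and medians are computable in logarithmic space. Replaying the address therefore determines the gate within the stated space. Now apply Lemma \ref{lem:eval}, recomputing gates when they are needed.
\end{proof}

\subsection{Supporting Results: Simulations}

One mixing function suffices to simulate formulas. The idea of approximating in dimension two and then interpolating is due to Bringmann, Ikenmeyer, and Zuiddam \cite{BIZ18}, who carried it out on paths. On trees it takes a short form.

\begin{proposition}\label{prop:formula}
If $\FF\not\subseteq\ED$, then $\VF\subseteq\Sigma\VV(\FF)$.
\end{proposition}

\begin{proof}
Take a mixing $h\in\langle\FF\rangle$ by Lemma \ref{lem:mixing}. View unary functions as vectors. The rooted construction $\sum_x h(y,x)\varphi(x)$ applies $h$ to $\varphi$. In the same way, we can apply any product of $h$, $h^{\mathsf T}$, and diagonal matrices, using $\varphi$ only once.

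We claim that $M_{-1}$ is such a product. If $h$ is nowhere zero, scale it to $M_\rho$ with $\rho\ne1$. Either $\rho=-1$, or
\[
M_\rho\,\mathrm{diag}(1,-1)\,M_\rho=\begin{pmatrix}0&1-\rho\\1-\rho&1-\rho^2\end{pmatrix}
\]
has exactly one zero. So we may assume that we have a clause $N$. One of its rows is $(1,1)$, and the other is a unit vector. Let $D$ be diagonal, with $1$ in the position of that unit vector and $-2$ in the other position. Then $NDN^{\mathsf T}$ has cross ratio $-1$, which proves the claim.

For $\epsilon\ne0$ we can therefore apply $E=M_{-1}\,\mathrm{diag}(1,\epsilon)$ and $E^{-1}=\frac12\,\mathrm{diag}(1,1/\epsilon)\,M_{-1}$. Given a formula with $n$ gates of fan-in two, attach the vector $(1,X)$ to each leaf labeled $X$. At a product gate whose children carry $u$ and $v$, take $u\circ v$. At a sum gate, take
\[
E^{-1}\bigl((Eu)\circ(Ev)\bigr)=\bigl(u_0v_0+\epsilon^2u_1v_1,\ \ u_0v_1+u_1v_0\bigr).
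\]
By induction, each vector is polynomial in $\epsilon$ of degree at most $2n$. At $\epsilon=0$ it equals $(1,g)$, where $g$ is the value of the gate.

For each nonzero $\epsilon$, multiplying the output vector by $\Delta_1$ and summing gives an acyclic instance with $O(n)$ constraints, by Lemma \ref{lem:rooted}. Interpolation at $\epsilon=1,\dots,2n+1$ writes the formula as a linear combination of the values of these instances. Unary constraints absorb the coefficients.
\end{proof}

Large supports allow an exact simulation of networks of any width.

\begin{proposition}\label{prop:sim}
Assume one of the following.
\begin{enumerate}
\item[(a)] $\FF$ contains $\ONE_k$ for all $k\ge2$, or contains $\overline{\ONE}_k$ for all $k\ge2$.
\item[(b)] $\FF$ contains $\CHAIN_k$ for all $k\ge2$.
\item[(c)] $\FF\not\subseteq\ED$, and for every $d$ some nowhere-zero function $W_d$ of arity $d$ has a rooted construction over $\FF$ of size $2^{O(d)}$.
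\end{enumerate}
Then, for every tree network $N$, there is a polynomial-size acyclic instance $I$ over $\FF\cup\UU$ with $\cnt(I)=\val(N)$. In case (c), this remains true if tables are used in both hypothesis and conclusion.

Over a number field, $I$ is computable in logarithmic space, provided in case (c) that the construction and the table of $W_d$ can be printed in space $O(d)$.
\end{proposition}

\begin{proof}
Let $w$ be the width of $N$. For each $r\ge2$, we will choose $r$ distinct Boolean \emph{codewords} of equal length. The \emph{code} of a vector $v$ of length $r$ is the function that equals $v_i$ on the $i$th codeword and $0$ off the codewords. A \emph{routine} for a matrix $A$ is a rooted construction with one placeholder, used once, that turns the code of any $v$ into the code of $Av$.

It suffices to provide two things: the code of $(1,X)$, for $X$ a constant or an indeterminate; and routines of size $w^{O(1)}$ for all $r'\times r$ matrices with $2\le r,r'\le w$. Indeed, multiplying codes on the same variables is a rooted step and gives the code of the entrywise product. A vector with one entry $X$ and all other entries $1$ is a linear image of $(1,X)$, and each $p_v$ is an entrywise product of $w$ such vectors. We can therefore follow \eqref{eq:message}, using each $m_c$ once, and finally sum out the variables of the code of $m_{\mathrm{root}}$. Lemma \ref{lem:rooted} then gives $I$.

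\smallskip
\emph{Case (c).} Use binary numerals of length $\lceil\log r\rceil$ as codewords. The code of $(1,X)$ is $[1,X]$. Given $A$, let $T(\mathbf{y},\mathbf{x})$ be the entry of $A$ indexed by the codewords $\mathbf{y}$ and $\mathbf{x}$, and let it be $0$ elsewhere. The routine is $\sum_{\mathbf{x}}T(\mathbf{y},\mathbf{x})\varphi(\mathbf{x})$.

Lemmas \ref{lem:mixing} and \ref{lem:clauses} give fixed rooted constructions of the clauses. The arity of $T$ is $O(\log w)$, so Lemma \ref{lem:cube} gives a rooted construction of $T$ of size $w^{O(1)}$.

\smallskip
In cases (a) and (b), we first implement three elementary operations. \emph{Splitting} replaces $v_i$ by two adjacent copies of itself. \emph{Merging} replaces $v_i,v_{i+1}$ by their sum. \emph{Scaling} multiplies $v_i$ by a constant $\lambda$.

\smallskip
\emph{Case (a).} By exchanging $0$ and $1$, we need only consider $\ONE_k$. Use the unit vectors of length $r$ as codewords. The code of $(1,X)$ is $\ONE_2(x_1,x_2)\cdot[1,X](x_2)$. Let $\varphi$ be the code of $v$. Scaling is multiplication by $[1,\lambda](x_i)$. Splitting and merging are, respectively,
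\begin{gather*}
\ONE_{r+1}(x_1,\dots,x_{i-1},y,y',x_{i+1},\dots,x_r)\cdot\sum_{x_i}\varphi,\\
\ONE_{r-1}(x_1,\dots,x_{i-1},y,x_{i+2},\dots,x_r)\cdot\sum_{x_i,x_{i+1}}\varphi .
\end{gather*}
To check this, note that on the all-zero tuple the two sums equal $v_i$ and $v_i+v_{i+1}$. On each remaining unit vector they keep the value of $\varphi$.

\smallskip
\emph{Case (b).} Use the codewords $1^{i-1}0^{r-i}$ for $i\in[r]$. The code of $(1,X)$ is $[1,X]$. To split $v_i$, take
\[
\CHAIN_r(x_1,\dots,x_{i-1},y,x_i,\dots,x_{r-1})\cdot\varphi .
\]
The $i$th codeword has two extensions, and every other codeword has one. To merge $v_i$ and $v_{i+1}$, sum out $x_i$.

To scale $v_i$ by $\lambda\ne0$, multiply by $[1,\lambda](x_{i-1})$ and $[1,1/\lambda](x_i)$. For $i=1$, replace the first factor by the constant unary function $[\lambda,\lambda]$. For $i=r$, omit the second factor. To scale by $0$, split, scale one copy by $-1$, and merge.

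\smallskip
\emph{Routines in cases (a) and (b).} We can add any multiple of an entry to a neighboring entry: split it, scale the copy next to that neighbor, and merge. Three such steps and a scaling exchange two neighbors:
\[
(\alpha,\beta)\to(\alpha,\alpha+\beta)\to(-\beta,\alpha+\beta)\to(-\beta,\alpha)\to(\beta,\alpha).
\]
To apply $A$, split each $v_i$ into $r'$ copies labeled $(i,1),\dots,(i,r')$, and scale copy $(i,j)$ by $A_{ji}$. Next, sort the copies by $j$. Explicitly, for $j=1,\dots,r'$ and, within each $j$, for $i=1,\dots,r$, move copy $(i,j)$ left to position $(j-1)r+i$ by $(i-1)(r'-j)$ exchanges. Finally, merge each group of $r$ entries. The result is the code of $Av$. This takes $O(w^4)$ elementary operations, with constraints of arity and support size $O(w^2)$.

\smallskip
All routines are generated by counters and by the arithmetic of Lemma \ref{lem:eval}. They are assembled during a traversal of $N$. This gives the space bound.
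\end{proof}

\subsection{Classification in the List Representation}

We can now return to the first two main theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Unary functions and $\XOR$ belong to $\ED$ and have supports of size at most two. So part (1) follows from Propositions \ref{prop:ed} and \ref{prop:upper}.

For part (2), Corollary \ref{cor:unavoidable} places $\FF$ in one of the cases of Proposition \ref{prop:sim}. In case (c), effectiveness supplies $W_d$ as a single printable atom. Thus the evaluation of tree networks is logspace reducible to $\acsp(\FF,\UU)$. By Lemma \ref{lem:circuit}, so is every function in $\slogcfl$. By Lemma \ref{lem:tonet}, so is the acyclic counting problem with arbitrary constraints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Part (1) is Proposition \ref{prop:ed}. For part (2), Proposition \ref{prop:upper} gives formulas of logarithmic depth, so $\Sigma\VV(\FF)\subseteq\VF$. Proposition \ref{prop:formula} gives the reverse inclusion.

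For part (3), Lemma \ref{lem:tonet} gives $\VV(\FF)\subseteq\VP$. Conversely, by depth reduction (Section \ref{sec:classes}) and Lemma \ref{lem:circuit}, every family in $\VP$ is given by polynomial-size tree networks. Corollary \ref{cor:unavoidable} and Proposition \ref{prop:sim} turn them into instances over $\FF\cup\UU$. Here a weight counts as one symbol, so any member of arity $d$ has size $2^{O(d)}$.
\end{proof}

If all rooted gadgets over $\FF$ may be used as constraints, no side condition remains.

\begin{corollary}\label{cor:closure}
Let $\FF$ be any set of Boolean constraint functions over a number field. If $\FF\subseteq\ED$ or $\FF$ has bounded support, then $\acsp(\langle\FF\rangle,\UU)$ is in $\fl$. Otherwise, it is $\slogcfl$-hard.
\end{corollary}

\begin{proof}
The support of $\varphi\cdot\psi$ or of $\sum_x\varphi$ is no larger than that of $\varphi$. So bounded support passes from $\FF$ to $\langle\FF\rangle$. Containment in $\ED$ also passes. Products cause no difficulty. In the factorization of Proposition \ref{prop:ed}, summing out a variable removes a pin, shrinks a block, or turns a one-variable block into a scalar.

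In the remaining case, $\langle\FF\rangle$ is minor-closed, has unbounded support, and is not contained in $\ED$. If it has nowhere-zero members of every arity, then it contains every function by Lemmas \ref{lem:mixing}--\ref{lem:cube}. In particular, it then contains the all-one functions. Hence it is effective, and Theorem \ref{thm:main} applies.
\end{proof}

Some hypothesis beyond unbounded support is needed in Theorem \ref{thm:main}(2), because constraints can be padded. Let $\FF$ consist of the relations obtained from $\ONE_k$ by repeating each column $2^{2^k}$ times. This set has unbounded support and is not contained in $\ED$. Yet the supports in an instance of length $n$ have size $O(\log\log n)$. By Proposition \ref{prop:upper}, its hardness would place $\logcfl$ in space $O(\log n\,\log\log\log n)$.

\subsection{Classification in the Table Representation}

For tables we use the Sauer--Shelah lemma \cite{Sau72,She72} in place of Lemma \ref{lem:ramsey}. It states that a relation of arity at most $k$ with more than $\sum_{i<d}\binom{k}{i}$ tuples has the full cube as its projection to some $d$ coordinates.

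\begin{proof}[Proof of Theorem \ref{thm:tab}]
In an instance of length $n$, all arities are at most $\log n$. Under the assumption of part (1), all supports then have size $n^{o(1)}$. Proposition \ref{prop:upper} gives space $o(\log^2n)$.

For part (2), choose a rational $\delta\in(0,1/2)$ whose binary entropy is less than $\epsilon$. Then $\sum_{i\le\delta k}\binom{k}{i}<2^{\epsilon k}$. Given $d$, take a sufficiently large $k=O(d)$ with $\delta k\ge d$, and a member $f\in\FF$ of arity at most $k$ with $|\supp(f)|\ge2^{\epsilon k}$. Some projection of $\supp(f)$ to $d$ coordinates is a cube. By Lemma \ref{lem:weights}, $f$ has a nowhere-zero minor $W_d$ of arity $d$. Its construction uses one table of size at most $2^k$ and at most $k$ unary weights.

Thus Proposition \ref{prop:sim}(c) applies with tables. As before, Lemmas \ref{lem:tonet} and \ref{lem:circuit} give $\VV^{\tab}(\FF)=\VP$.

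Suppose that $f$ is printable in space $O(k)$. We find the $d$ coordinates, and the parameter $t\in[2^k]$ of Lemma \ref{lem:weights}, by exhaustive search. All numbers involved have $2^{O(k)}$ bits. By Lemma \ref{lem:eval}, the search and the computation of the table of $W_d$ take space $O(k)=O(d)$. Proposition \ref{prop:sim} and Lemma \ref{lem:circuit} now give $\slogcfl$-hardness.
\end{proof}

For example, the disjunctions $\OR_k$ of all arities give a $\slogcfl$-hard problem even when they are written as tables. Every finite subset of them gives a problem in $\fl$.

\section{Brief Concluding Remarks}

For minor-closed sets with free unary constraints, two properties decide the algebraic complexity of acyclic counting: containment in $\ED$ and boundedness of supports. For effective sets over a number field, they also decide between $\fl$ and $\slogcfl$-hardness. We leave the following questions open.

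\begin{enumerate}
\item Can effectiveness be removed from Theorem \ref{thm:main}(2)? We use it only when the cube is the sole shape that occurs in all arities.
\item Which parameter governs sets that are not minor-closed? For tables, Theorem \ref{thm:tab} leaves out the sets whose support growth is exponential infinitely often but not for all large $k$.
\item For which sets of bounded support is $\VV(\FF)=\VF$, without taking sums?
\item What is the classification on larger domains, or without free unary constraints?
\end{enumerate}

\end{document}
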